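\documentclass[11pt]{article}

\usepackage{amsthm, amsmath, amssymb, fullpage}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{How Often Does the Doctor Beat the Trial?\\
A Short Proof of the Shahn--Stensrud Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A trial may favor treating everyone even though some doctors do better by following their own judgment. Shahn and Stensrud bounded the proportion of encounters with such doctors. They assumed that outcomes lie in $[0,1]$, that usual care performs strictly between `treat none' and `treat all', that doctors' rules are independent of their case mixes, and that no doctor does worse than `treat none'. We give a shorter proof of their full theorem under the same assumptions. We show that the mean outcomes of the three strategies and the usual care treatment rate restrict the distribution of a doctor's advantage over `treat all' only through its range, its mean, and its mean absolute value. Both closed form bounds are then Markov's inequality, and their sharpness given these four numbers reduces to checking a distribution on two points.
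\end{abstract}

\section{Introduction}

A randomized trial tells a patient which treatment is better on average. Her doctor may claim to know which is better for her, and \citet{deaton2018} have argued that she should want a doctor who makes this distinction. Suppose, however, that usual care, which pools the judgments of all doctors, does better than treating nobody but worse than treating everybody. Some doctors might still beat `treat all'. How likely is she to be seeing one of them?

\citet{shahn2026trust} answered this question with sharp upper bounds, for bounded outcomes, assuming that doctors' rules are independent of their case mixes and that no doctor does worse than treating nobody. Their proof, the only earlier one we know of, fixes the margin by which a `good' doctor must beat `treat all' and follows the mean outcomes and treatment rates of good and bad doctors separately. For sharpness, it builds a patient population tailored to the margin and works out the treatment rates attainable by each kind of doctor.

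In this note we prove the same theorem by first ignoring the margin. We ask which distributions a doctor's advantage over `treat all' can have at all. The answer consists of three simple conditions, and one patient population realizes every distribution that satisfies them. What remains is an exercise on a single real random variable. The argument uses no outside result beyond Markov's inequality.

Several ingredients come from earlier work. The derivation of the first bound, the elementary inequalities between gains and treatment rates, the two-valued extremal distribution, and the idea of interpolating between rules with equal value but different treatment rates are all in \citet{shahn2026trust}. Our patient population is the extremal coupling of \citet{frechet1951}; see \citet{kallus2022} and \citet{shahn2026oracle} for its role in bounds on harm and on oracle strategies. The bound for binary outcomes is due to \citet{tian2000}, and we include a short derivation. Tail bounds given a range, a mean, and a mean absolute deviation are studied by \citet{roos2022}, whose results we do not need. Our contribution is the characterization in Proposition \ref{prop:laws} and the proof that it yields.

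\section{Setting}

We use the model of \citet{shahn2026trust}. A random encounter involves a doctor $D$ and a patient with characteristics $Z$ and potential outcomes $Y(0),Y(1)\in[0,1]$, higher values being better. Doctor $d$ has a rule $g_d$ and would assign treatment $A^d=g_d(Z)\in\{0,1\}$. Under usual care the treatment is $A=A^D$ and the outcome is $Y=Y(A)$. The four quantities regarded as known are
\[
V_T\equiv E[Y(1)],\qquad V_C\equiv E[Y(0)],\qquad
V_U\equiv E[Y],\qquad p\equiv P(A=1).
\]
Applying the rule of a fixed doctor $d$ to the whole patient population gives
\[
V^d\equiv E[Y(A^d)],\qquad p_d\equiv P(A^d=1),\qquad
\delta_d\equiv V^d-V_T.
\]
We call $\delta_d$ the \emph{advantage} of $d$. Evaluating at the random doctor $D$ gives random variables $V^D$, $p_D$, and $\delta_D$. Let $F_d$ be the distribution of $Z$ among the patients of doctor $d$.

\begin{assumption}\label{ass:mix}
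$E[Y(a)\mid Z,D]=E[Y(a)\mid Z]$ for $a=0,1$, and $F_D$ is independent of $g_D$.
\end{assumption}

\begin{assumption}\label{ass:floor}
$V^D\geq V_C$ almost surely.
\end{assumption}

\noindent As in the original paper, Assumption \ref{ass:mix} serves only to give
\begin{equation}\label{eq:means}
E[V^D]=V_U,\qquad E[p_D]=p.
\end{equation}
(With $m(a,z)=E[Y(a)\mid Z=z]$, we have $V_U=E\int m(g_D(z),z)\,F_D(dz)$, and independence lets us replace $F_D$ by its mean, the distribution of $Z$. Taking $m(a,z)=a$ gives the identity for $p$.)

Throughout, the population satisfies both assumptions and $V_T>V_U>V_C$. We write
\[
\Delta\equiv V_T-V_C,\qquad r\equiv V_U-V_C,\qquad
h_{\max}\equiv\min\{V_C,\,1-V_T\}.
\]
Then $0<r<\Delta$, and $r\leq p$ because $Y-Y(0)\leq A$. A distribution of encounters is \emph{compatible} if it has outcomes in $[0,1]$, satisfies both assumptions, and has the same $(V_T,V_C,V_U,p)$ as the population.

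\section{A preliminary result}

A doctor can differ from `treat all' only by withholding treatment. Advantages and disadvantages alike must therefore be paid for in untreated patients, and the total budget is $1-p$. Apart from a range and a mean, this is the only restriction.

\begin{proposition}\label{prop:laws}
Suppose that outcomes lie in $[0,1]$, $V_T>V_U>V_C$, and Assumptions \ref{ass:mix} and \ref{ass:floor} hold. A random variable $X$ has the law of $\delta_D$ under some compatible distribution if and only if
\begin{equation}\label{eq:laws}
-\Delta\leq X\leq h_{\max}\ \text{ almost surely},\qquad
E[X]=r-\Delta,\qquad E|X|\leq 1-p.
\end{equation}
The compatible distribution can be chosen to have binary outcomes.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

To realize $X$, we line patients up on $[0,1]$, with those harmed by treatment at the left end and those helped at the right end. Each doctor treats an interval.

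\section{How often does the doctor win?}

For binary $Y$, the upper bound of \citet{tian2000} on the proportion harmed by treatment can be written as
\[
\phi_U\equiv\min\bigl\{V_C,\ \ 1-V_T,\ \ P(Y\neq A),\ \ V_C+1-V_T-P(Y\neq A)\bigr\},
\]
where $P(Y\neq A)=P(Y=1,A=0)+P(Y=0,A=1)$. The following is Theorem 1 of \citet{shahn2026trust}.

\begin{theorem}[Shahn and Stensrud]\label{thm:main}
Suppose that outcomes lie in $[0,1]$, $V_T>V_U>V_C$, and Assumptions \ref{ass:mix} and \ref{ass:floor} hold. If $0<\delta^*\leq h_{\max}$, then
\begin{equation}\label{eq:bound}
P(\delta_D\geq\delta^*)\leq
\min\left\{\frac{V_U-V_C}{V_T-V_C+\delta^*},\
\frac{1-(V_T-V_C)+(V_U-V_C)-p}{2\delta^*}\right\}.
\end{equation}
At $\delta^*=0$,
\begin{equation}\label{eq:bound0}
P(\delta_D\geq 0)\leq\frac{V_U-V_C}{V_T-V_C}.
\end{equation}
Moreover, $P(\delta_D\geq\delta^*)=0$ if $\delta^*>h_{\max}$, or if outcomes are binary and $\delta^*>\phi_U$. Each bound is attained by a distribution compatible with $(V_T,V_C,V_U,p)$.
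\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The two terms in \eqref{eq:bound} are Markov's inequality for $\Delta+\delta_D$ and for $|\delta_D|+\delta_D$. The factor $2$ has a simple meaning. Since the mean advantage is fixed, any gain by one doctor must be offset by losses of others, and both the gain and the losses draw on the budget of untreated patients.

\begin{remark}[Comparison with the original proof]
The original proof derives the second term of \eqref{eq:bound} from a piecewise bound on $p_d$, conditional means for good and bad doctors, and a maximization over one of those means. One use of Markov's inequality replaces these steps. For sharpness, the original proof chooses four principal strata depending on $\delta^*$, finds an interval of treatment rates for each kind of doctor, combines the intervals, and then returns to $\delta^*=0$. Here the construction involves neither $\delta^*$ nor a division into good and bad doctors, and one check covers all $\delta^*\in[0,h_{\max}]$.
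\end{remark}

\begin{remark}[The meaning of sharpness]
As in the original theorem, sharpness is relative to $(V_T,V_C,V_U,p)$. The attaining distribution need not reproduce the joint law of $(A,Y)$, on which $\phi_U$ depends. The proof also applies unchanged to any nonnegative value below the bound. Thus, for $0\leq\delta^*\leq h_{\max}$, the compatible values of $P(\delta_D\geq\delta^*)$ fill the interval from zero to the bound.
\end{remark}

To see an attaining distribution, take an example from \citet{shahn2026trust}, in which $V_C=0.17$, $V_U=0.20$, $V_T=0.22$, $p=0.97$, and $\delta^*=0.02$. The bound \eqref{eq:bound} equals $1/4$. In our construction $Z$ is uniform on $[0,1]$, and treatment harms patients with $Z\leq0.17$ and helps those with $Z>0.78$. A quarter of encounters are with doctors who treat when $Z>0.02$ and so have advantage $0.02$. The rest are with doctors who treat when $Z\leq 29/30$ and so have advantage $-1/30$. The mean advantage is $-0.02=V_U-V_T$ and the untreated proportion is $0.005+0.025=1-p$, as required.

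\section{Discussion}

Under the assumptions of Theorem \ref{thm:main}, Proposition \ref{prop:laws} records everything that the four known quantities say about the distribution of doctors' advantages. Sharp bounds on other features of that distribution, such as its quantiles or the mean of its positive part, can therefore be found by optimizing over \eqref{eq:laws}, with no further causal construction.

The substantive limitations of the original analysis remain. Treatment is a single binary decision, proportions refer to encounters rather than to doctors, and both assumptions may fail in practice. We also have not used the joint law of $(A,Y)$ beyond $\phi_U$, or repeated encounters with the same doctor. Either could narrow the set of distributions described by \eqref{eq:laws}.

\section*{Appendix}
\subsection*{Appendix A: Proof of Proposition \ref{prop:laws}}

\emph{Necessity.} Since $\delta_d=E[(1-A^d)\{Y(0)-Y(1)\}]$ and outcomes lie in $[0,1]$,
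\begin{equation}\label{eq:single}
|\delta_d|\leq 1-p_d,\qquad
\delta_d\leq E[\min\{Y(0),\,1-Y(1)\}]\leq h_{\max}.
\end{equation}
Together with \eqref{eq:means} and Assumption \ref{ass:floor}, this gives \eqref{eq:laws} for $X=\delta_D$.

\medskip
\noindent\emph{Sufficiency.} Let $Z$ be uniform on $[0,1]$ and set
\[
Y(0)=\mathbf 1\{Z\leq V_C\},\qquad Y(1)=\mathbf 1\{Z>1-V_T\}.
\]
These have means $V_C$ and $V_T$. The effect $Y(1)-Y(0)$ is $-1$ on $[0,h_{\max}]$ and $+1$ on $(1-\Delta-h_{\max},\,1]$. For each $x\in[-\Delta,h_{\max}]$, the following two rules both have advantage $x$.
\begin{itemize}
\item The \emph{sparing} rule treats when $Z>1-\Delta-x$. It treats a proportion $\Delta+x$ of patients, all of them helped, so its value is $V_C+\Delta+x=V_T+x$.
\item The \emph{liberal} rule treats when $x<Z\leq 1+x$. It leaves a proportion $|x|$ untreated, all of them harmed if $x\geq0$ and all of them helped if $x<0$, so its value is also $V_T+x$.
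\end{itemize}
Given $X$ satisfying \eqref{eq:laws}, draw a doctor independently of $Z$ by drawing $x$ from the law of $X$ and tossing an independent coin, which selects the liberal rule with probability $t$ and the sparing rule otherwise. Then Assumption \ref{ass:mix} holds and $\delta_D$ has the law of $X$. Hence Assumption \ref{ass:floor} holds, and the mean outcome under usual care is $V_T+E[X]=V_U$. The treatment rate is
\[
(1-t)\,r+t\,(1-E|X|),
\]
which equals $p$ for some $t\in[0,1]$ because $r\leq p\leq 1-E|X|$. \qed

\subsection*{Appendix B: Proof of Theorem \ref{thm:main}}

\emph{Bounds.} Let $\delta^*\geq0$ and $\pi=P(\delta_D\geq\delta^*)$. By \eqref{eq:laws}, Markov's inequality for the nonnegative variables $\Delta+\delta_D$ and $|\delta_D|+\delta_D$ gives
\begin{equation}\label{eq:markov}
(\Delta+\delta^*)\,\pi\leq r,\qquad 2\delta^*\pi\leq 1-p+r-\Delta.
\end{equation}
This proves \eqref{eq:bound} and \eqref{eq:bound0}.

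\medskip
\noindent\emph{Sharpness.} Let $0\leq\delta^*\leq h_{\max}$, and now let $\pi\geq0$ be any number satisfying \eqref{eq:markov}. The largest such number is the bound in \eqref{eq:bound} or \eqref{eq:bound0}, and $\pi<1$ because $r<\Delta$. Let $X$ equal $\delta^*$ with probability $\pi$ and $c$ otherwise, with $c$ chosen so that $E[X]=r-\Delta$. This mean is negative, so $c<0$ and $P(X\geq\delta^*)=\pi$. By \eqref{eq:markov},
\[
(1-\pi)(\Delta+c)=r-(\Delta+\delta^*)\pi\geq0,\qquad
E|X|=2\delta^*\pi+\Delta-r\leq1-p.
\]
Thus $X$ satisfies \eqref{eq:laws}, and Proposition \ref{prop:laws} supplies a compatible distribution with $P(\delta_D\geq\delta^*)=\pi$.

\medskip
\noindent\emph{Zero probabilities.} By \eqref{eq:single}, $\delta_d\leq h_{\max}$ for every $d$. Also by \eqref{eq:single}, any $\{0,1\}$-valued random variable $B$ satisfies
\[
\delta_d\leq E\bigl[B\,Y(0)+(1-B)\{1-Y(1)\}\bigr].
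\]
For binary outcomes, the choices $B=1$, $0$, $1-A$, and $A$ give the four terms of $\phi_U$, so $\delta_d\leq\phi_U$. Both zero bounds follow, and the population itself attains them. \qed

\end{document}
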